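# The Optimal Accuracy of Quotient Regularization Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quotient regularization model (QRM) adds a ratio of two convex, absolutely one-homogeneous functionals to a least-squares term. We ask how small its mean squared error can be over all choices of the two functionals, for signals with i.i.d. symmetric entries of finite variance observed in Gaussian noise. For every sensing matrix, stationary points miss the Bayes risk by an explicit positive amount, and global minimizers cannot beat the value of a convex program with one scalar constraint. Our main result is that this value is attained in high dimension, up to a vanishing error per entry. It assumes that the problem is nondegenerate and that Lipschitz maps approximate the posterior mean. The origin is excluded from the minimization, and the regularizer may depend on the matrix, the signal law and the noise level. The assumptions cover denoising, Gaussian signals, and Bernoulli–Gaussian compressed sensing with Gaussian matrices when state evolution has a unique fixed point. In a sparse denoising example, global minimizers of $L_1/L_2$ and $L_1/S_K$, and stationary points of the fractional programming variant, are worse than the best QRM by unbounded factors.

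## 1 Introduction

This paper concerns the accuracy of the model studied by Wang, Aujol, Gilboa and Lou [1],

$$
\min_{u\in\mathbb R^n,\ H(u)>0}\ \frac{J(u)}{H(u)}+\frac\lambda2\|Au-f\|^2. \tag{1}
$$

Here $\lambda>0$, $\|\cdot\|$ is the Euclidean norm, and $J,H$ are real-valued, convex and absolutely one-homogeneous. We write $R=J/H$. The standard choices are $L_1/L_2$ [2,3] and $L_1/S_K$ [4], whose denominator $\|u\|_{(K)}$ is the sum of the $K$ largest magnitudes of $u$. The experiments in [1] rank these choices by their mean squared error (MSE) on random signals. They also favor (1) over the fractional programming (FP) model

$$
\min_{H(u)>0}\ \frac{J(u)+\frac\lambda2\|Au-f\|^2}{H(u)}. \tag{2}
$$

We determine how far the MSE of (1) can be reduced by changing $J$, $H$ and $\lambda$.

Throughout, $f=Ax+\sigma z\in\mathbb R^m$. The entries of $x$ are independent with a symmetric law $\pi$ of variance $P\in(0,\infty)$, the noise $z\sim N(0,I_m)$ is independent of $x$, and $\sigma>0$. We rescale so that $A$ has operator norm one. An *estimator* is a measurable function $w=w(f)$, and we set

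$$
\mathcal E(w)=\mathbb E\|w-x\|^2,\qquad \mathcal D(w)=\mathbb E\langle Aw,f-Aw\rangle .
$$

The posterior mean is $\bar u=\mathbb E[x\mid f]$, and $M=\mathcal E(\bar u)$ is the Bayes risk.

Let $Q$ be the infimum of $\mathcal E(\hat u)$ over all $J,H,\lambda$ and all estimators $\hat u$ that almost surely minimize (1). The triple $(J,H,\lambda)$ may depend on $(A,\pi,\sigma)$ but not on $f$. We compare $Q$ with

$$
V=\inf\{\mathcal E(w)+\mathcal D(w):\ w\in\mathcal K,\ \mathcal D(w)\ge0\}, \tag{3}
$$

where $\mathcal K$ is the cone of square-integrable estimators such that $Aw=\nabla\phi$ a.e. for some convex $\phi:\mathbb R^m\to\mathbb R$. Problem (3) is convex. We prove that $Q\ge V$ always holds, and that $Q=V+o(n)$ under the conditions (9) below. Three settings satisfy these conditions.

**Example 1** *(denoising).* Let $A=I$ and $Y=X+\sigma Z$, where $X\sim\pi$ and $Z\sim N(0,1)$ are independent. Then $Q/n$ tends to the least MSE of an odd nondecreasing scalar denoiser $g$ with $\mathbb E[g(Y)(Y-g(Y))]=0$. If an optimal $g$ is nonzero, the limit is attained by a maximum of weighted $S_K/L_2$ ratios, for which (1) is solved by sorting.

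**Example 2** *(Gaussian signals).* For Gaussian $\pi$, the value $V$ is given by a one-dimensional minimization involving the singular values of $A$. It is attained whenever $\sigma$ is bounded and $\sigma^2\|A\|_F^2/n$ is bounded away from zero.

**Example 3** *(sparse signal recovery).* Let $A$ be a Gaussian matrix with $m$ proportional to $n$, and let $\pi$ be Bernoulli–Gaussian or compactly supported. If state evolution has a unique fixed point, then $(Q-V)/n\to0$ in probability, and the gap $Q-M$ has explicit upper and lower bounds.

Earlier theory for quotients treats particular ratios and gives recovery conditions [2,5], existence of minimizers [6] and convergence of algorithms [1,3,4]. The closest work to ours is that of Celentano and Montanari [7], who bound the MSE of symmetric *convex* penalties from below under Gaussian designs. Tan, Yang and Rush [8] study the corresponding question for rotationally invariant designs. Those bounds do not cover the nonconvex model (1).

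Nonconvexity by itself is no barrier, since the posterior mean is a penalized least-squares estimator [9,10]. Liu [11] obtains a positive excess risk when one regularizer must serve two noise levels. The barrier studied here comes from scale invariance and is present at a single known noise level. We know of no earlier lower bound or characterization of the optimal MSE for the class (1).

Our contributions are as follows.

1. We prove lower bounds for every $A$ and $n$. The bound for stationary points holds for any solver and any data-driven parameter choice.
2. Under (9), we construct a norm $J$ such that $J(u)/\|Au\|$ attains $V$ up to $o(n)$.
3. For denoising with a non-Gaussian $\pi$, we show that the best QRM asymptotically beats every FP model, in line with the experiments of [1]. We also show that an $L_1$ numerator can cost an unbounded factor.

Section 2 gives the lower bounds and the form of the regularizers. Section 3 proves attainment. Section 4 works out the examples and comparisons, and Section 5 concludes.

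## 2 Lower bounds and proposed regularizers

Put

$$
b=A^Tf,\qquad F=\mathbb E\|f\|^2,\qquad \Gamma=\mathbb E\|A\bar u\|^2,\qquad d=\mathbb E\|A(\bar u-x)\|^2 .
$$

We have $0<d\le M$, where positivity holds because the posterior and the prior have the same null sets. Conditioning on $f$ gives

$$
\mathcal E(w)=M+\mathbb E\|w-\bar u\|^2,\qquad \mathbb E\langle A\bar u,f\rangle=\mathbb E\|Ax\|^2=\Gamma+d . \tag{4}
$$

Hence $\Gamma>0$ and $\mathcal D(\bar u)=d$. Since $\mathcal D(w)=F/4-\mathbb E\|Aw-f/2\|^2$, we also have $F\ge4d$. Define

$$
M_+=M+\tfrac14\big(\sqrt F-\sqrt{F-4d}\big)^2\ \ge\ M+d^2/F .
$$

**Theorem 1.** *Let $\hat u$ be an estimator. In this statement $J,H,\lambda$ may also depend on $f$.*

*(i) If $\hat u$ is almost surely a stationary point of (1), then $\mathcal E(\hat u)\ge M_+$.*

*(ii) If $\hat u$ is almost surely a stationary point of (2), then $\mathcal E(\hat u)\ge M+(\sqrt F-\sqrt\Gamma)^2$.*

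*Proof.* We may assume $\mathcal E(\hat u)<\infty$. Stationarity for (1) means that

$$
\frac{p-R(u)q}{H(u)}+\lambda A^T(Au-f)=0
$$

for some $p\in\partial J(u)$ and $q\in\partial H(u)$. Homogeneity gives $\langle p,u\rangle=J(u)$ and $\langle q,u\rangle=H(u)$. Taking the inner product with $u$ yields

$$
\langle Au,f-Au\rangle=0. \tag{5}
$$

Now let $w$ be any square-integrable estimator with $\mathcal D(w)\ge0$. Set $r_1=\frac12\sqrt F$, $r_0=\frac12\sqrt{F-4d}$ and $r=(\mathbb E\|Aw-f/2\|^2)^{1/2}\le r_1$. By (4), $\|A\|=1$ and the triangle inequality in $L^2$,

$$
\mathcal E(w)+\mathcal D(w)\ge M+(r-r_0)^2+r_1^2-r^2\ge M+(r_1-r_0)^2=M_+ . \tag{6}
$$

Since $\mathcal D(\hat u)=0$ by (5), this proves (i).

Stationarity for (2) means $p+\lambda A^T(Au-f)=\Psi(u)q$, where $\Psi$ is the objective of (2). The inner product with $u$ gives $\langle Au,Au-f\rangle=\frac12\|Au-f\|^2$, that is, $\|Au\|=\|f\|$. Part (ii) follows from (4) and the triangle inequality in $L^2$. ∎

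**Remark.** Identity (5) is the equilibrium case of the calculation used in [1, Theorem 4] to study boundedness of the gradient flow. Theorem 3 will show that, under (9), its average is asymptotically the only restriction that scale invariance places on the optimal MSE.

### 2.1 The convex program

The quadratic form $N(u)=\|u\|^2-\|Au\|^2$ is positive semidefinite, and

$$
\mathcal E(w)+\mathcal D(w)=nP+\mathbb EN(w)-\mathbb E\langle w,2\bar u-b\rangle . \tag{7}
$$

Thus the objective of (3) is convex, while $\mathcal D$ is concave. The link between penalized least squares and convex potentials used below is known; see [12].

**Theorem 2.** *For every $A$, $\pi$ and $\sigma$ as above,*

$$
M_+\le V\le Q,\qquad V\le M+\min\Big\{d,\ \frac{d^2\,\mathbb E\|\bar u\|^2}{\Gamma^2}\Big\}\le 2M .
$$

*Proof.* The first inequality is (6). Let $\hat u$ minimize (1) and have finite MSE. The function

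$$
\phi(f)=\sup_{H(u)>0}\big\{\langle Au,f\rangle-\tfrac12\|Au\|^2-R(u)/\lambda\big\}
$$

is finite and convex, and $A\hat u(f)\in\partial\phi(f)$. Hence $\hat u\in\mathcal K$. Optimality along the ray through $\hat u$ gives (5), so $V\le\mathcal E(\hat u)$.

Next, $A\bar u$ is the gradient of the convex function

$$
f\mapsto\sigma^2\log\int\exp\Big(\frac{\langle Ax,f\rangle-\|Ax\|^2/2}{\sigma^2}\Big)\,\pi^{\otimes n}(dx).
$$

So $\bar u$ is feasible in (3), with value $M+d$. By (4), the estimator $(1+d/\Gamma)\bar u$ is feasible with $\mathcal D=0$, which gives the other upper bound. ∎

For matrices with orthonormal rows we can say more.

**Proposition 1.** *Suppose $AA^T=I$. Then*

$$
V\le M+d^2/\Gamma\le M+(\sqrt F-\sqrt\Gamma)^2. \tag{8}
$$

*Suppose also that $F>4d$, and let $\kappa=\sqrt{F/(F-4d)}$. If $f\mapsto A\bar u(f)-\frac{\kappa-1}{2\kappa}f$ is a monotone map, then $V=M_+$.*

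*Proof.* The estimator $\bar u+(d/\Gamma)A^TA\bar u$ lies in $\mathcal K$, has $\mathcal D=0$, and has MSE $M+d^2/\Gamma$. The second inequality in (8) follows from the Cauchy–Schwarz inequality $\Gamma+d=\mathbb E\langle A\bar u,f\rangle\le\sqrt{\Gamma F}$.

For the last claim, take $w=\bar u+(\kappa-1)A^T(A\bar u-f/2)$. Then $Aw$ is a monotone gradient field, so $w\in\mathcal K$. Since $Aw-f/2=\kappa(A\bar u-f/2)$, we get $\mathcal D(w)=0$ and $\mathcal E(w)=M+(\kappa-1)^2(F/4-d)=M_+$. ∎

### 2.2 Quotients generated by a convex body

Let $\mathcal B\subset\mathbb R^n$ be an origin-symmetric convex body with gauge $\|\cdot\|_{\mathcal B}$ and support function $h_{\mathcal B}$. Put $\rho=\max_{v\in\mathcal B}\|Av\|$. Our regularizers have the form

$$
R_{\mathcal B}(u)=\frac{\rho\,\|u\|_{\mathcal B}}{\|Au\|}.
$$

For small $\lambda$, they reduce (1) to linear maximization over $\mathcal B$.

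**Lemma 1.** *Suppose that $b\ne0$ and that every maximizer $v$ of $\langle\cdot,b\rangle$ over $\mathcal B$ satisfies $\|Av\|=\rho$. Then (1) with $R=R_{\mathcal B}$ has a minimizer.*

*(i) Every minimizer satisfies $\|Au\|\le\|f\|$ and $\|u\|\le C_{A,\mathcal B}\|f\|$, with a constant independent of $\lambda$ and $f$.*

*(ii) If $\lambda\|f\|^2\le1$, the minimizers are exactly the vectors $\rho^{-2}h_{\mathcal B}(b)\,v$, where $v$ is such a maximizer.*

*Proof.* Write $u=tv$ with $t\neq0$, $v\in\partial\mathcal B$ and $Av\ne0$. Put

$$
r=\rho/\|Av\|\ge1,\qquad a=|\langle v,b\rangle|/\|Av\|\le\|f\| .
$$

The infimum of the objective over $t$ is $r+\frac\lambda2(\|f\|^2-a^2)$. If $a>0$, it is attained only at $t=\langle v,b\rangle/\|Av\|^2$, where $\|Au\|=a$.

This reduced objective is continuous in $v$ and tends to infinity as $Av\to0$, so it has a minimizer. The maximizers in the statement give $(r,a)=(1,a_0)$ with $a_0=h_{\mathcal B}(b)/\rho>0$. Every minimizer of the reduced objective therefore has $a\ge a_0>0$. This proves existence and $\|Au\|\le\|f\|$.

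The least-squares solution $A^+f\neq0$ minimizes the data term, so a minimizer of (1) has $R_{\mathcal B}(u)\le R_{\mathcal B}(A^+f)$. As $R_{\mathcal B}$ is bounded on the nonzero vectors of the row space of $A$, part (i) follows.

For (ii), note that $a\le ra_0$. If $a>a_0$, then $r>1$ and

$$
\tfrac\lambda2(a^2-a_0^2)\le\tfrac\lambda2a^2(1-r^{-2})\le\tfrac12(1-r^{-2})<r-1 .
$$

Such a pair is strictly worse than $(1,a_0)$. Hence the minimizers are those with $(r,a)=(1,a_0)$. ∎

**Remark.** In [1] the origin is admitted, with the convention $R(0)=0$. Our lower bounds for (1) hold whatever value is assigned to the origin, because $u=0$ satisfies (5). Lemma 1 and the attainment results need the origin to be excluded, as in (1), or to be assigned a value of at least $\min R_{\mathcal B}=1$.

## 3 Mathematical analysis

Section 3.1 records a concentration estimate, and Section 3.2 uses it to construct $\mathcal B$.

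### 3.1 Concentration

The following variant of the classical blowing-up lemma needs only two moments.

**Lemma 2.** *Fix $\pi$ and $c_0$. Then $\operatorname{Var}\psi(b)=o(n)$, uniformly over all 1-Lipschitz $\psi:\mathbb R^n\to\mathbb R$, all $A$ with $\|A\|=1$ and all $\sigma\le c_0$.*

*Proof.* The vector $b$ has the law of $A^TAx+\sigma(A^TA)^{1/2}z'$ with $z'\sim N(0,I_n)$. After rescaling, it suffices to treat a 1-Lipschitz function $G$ of $\zeta=(x,z')\in\mathbb R^{2n}$.

Given $\epsilon>0$, choose $T$ such that clipping all coordinates to $[-T,T]$ moves $\zeta$ by at most $\epsilon\sqrt n$ in $L^2$. Let $k(\zeta,\zeta')$ be the Hamming distance. On $[-T,T]^{2n}$,

$$
|G(\zeta)-G(\zeta')|\le2T\sqrt k\le\epsilon\sqrt n+\frac{T^2k}{\epsilon\sqrt n}.
$$

Hence $\tilde G(\zeta)=\inf_{\zeta'}\{G(\zeta')+T^2k(\zeta,\zeta')/(\epsilon\sqrt n)\}$, with $\zeta'$ ranging over the cube, is within $\epsilon\sqrt n$ of $G$. Changing one coordinate changes $\tilde G$ by at most $T^2/(\epsilon\sqrt n)$. The Efron–Stein inequality gives $\operatorname{Var}\tilde G\le T^4/\epsilon^2$. So the standard deviation of $G(\zeta)$ is at most $2\epsilon\sqrt n+T^2/\epsilon$. ∎

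### 3.2 Attainment of the lower bound

**Theorem 3.** *Fix $\pi$ and $c_0\ge1$. There is a constant $C=C(P,c_0)$ with the following property. Let $\eta\in(0,1)$, $L>0$ and $n\ge n_0(\pi,c_0,\eta,L)$. Suppose that*

$$
\sigma\le c_0,\qquad \sigma^2\|A\|_F^2\ge n/c_0,\qquad \mathbb E\|\ell(A^Tf)-\bar u\|^2\le\eta^2n \tag{9}
$$

*for some $L$-Lipschitz map $\ell:\mathbb R^n\to\mathbb R^n$. Then there are a norm $J$ and a number $\lambda>0$ such that (1) with $H(u)=\|Au\|$ almost surely has a minimizer, and every measurable choice $\hat u$ of minimizers satisfies*

$$
V\le\mathcal E(\hat u)\le V+C\eta n .
$$

In particular, $Q=V+o(n)$ along any sequence of problems for which, with $c_0$ fixed, every $\eta$ admits an $L$ such that (9) holds for all large $n$.

The proof starts from a near-optimal $w$ in (3), which need not be continuous. We cut the data space into boundedly many cells and average the convex hulls of their images under $w$. We then use up the slack in $\mathcal D\ge0$ along a top singular vector of $A$. This last device is borrowed from the "hard case" of the trust-region subproblem [13].

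*Proof.* Constants $C$ and $O(\cdot)$ depend only on $(P,c_0)$. The terms $o(\cdot)$ are uniform once $(\pi,c_0,\eta,L)$ is fixed.

Since $\bar u$ is odd and $f$ is symmetric, we may replace $\ell$ by its odd part. Then $\xi=2\ell(b)-b$ is an odd function of $b$ with Lipschitz constant $L'=2L+1$. We have $n/c_0\le\mathbb E\|b\|^2\le Cn$ and $\mathbb E\|\xi\|^2\le Cn$. By (7) and (9), every estimator with $\mathbb E\|w\|^2\le Cn$ satisfies

$$
\mathcal E(w)+\mathcal D(w)=nP+\mathbb EN(w)-\mathbb E\langle w,\xi\rangle+O(\eta n). \tag{10}
$$

*Step 1: a strictly feasible estimator.* Choose $w_0$ feasible in (3) with value at most $V+\eta n$. The zero estimator gives $V\le nP$, so $\mathbb E\|w_0\|^2\le Cn$. The estimator $b/2$ lies in $\mathcal K$, with potential $\frac14\|A^Tf\|^2$, and $\mathcal D(b/2)\ge\frac14\mathbb E\|b\|^2$. Put $w=(1-\eta)w_0+\eta b/2$. Convexity of the objective and concavity of $\mathcal D$ give

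$$
\mathcal E(w)+\mathcal D(w)\le V+C\eta n,\qquad \mathcal D(w)\ge\frac{\eta n}{4c_0}. \tag{11}
$$

After discarding a null set, $Aw=\nabla\phi$, where $\phi(f)-\frac\eta4\|A^Tf\|^2$ is convex. Set $\Phi=\langle w,b\rangle-\phi(f)$, and let primes denote values at a second point $f'$. The gradient inequality for $\phi$ at $f'$ reads

$$
\langle w',b\rangle\le\langle w,b\rangle+\Phi'-\Phi-\tfrac\eta4\|b-b'\|^2 . \tag{12}
$$

Using (12) in both orders gives $|\Phi-\Phi'|\le\|w-w'\|(\|b\|+\|b'\|)$. Thus $\mathbb E|\Phi-\Phi'|\le Cn$ for independent copies $f,f'$. After adding a constant to $\phi$, we may assume $\mathbb E|\Phi|\le Cn$.

*Step 2: partition of the data space.* Let $\theta=\eta^2/(16c_0)$. For $\Lambda\ge1$, let $\Omega$ be the set on which $\|w\|^2$, $|\Phi|$ and $|\langle w,\xi\rangle|$ are all at most $\Lambda^2n$. Markov's inequality gives $\mathbb P(\Omega^c)\le C/\Lambda^2$. By Lemma 2,

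$$
\mathbb E[\|\xi\|^2\mathbf 1_{\Omega^c}]\le2\,\mathbb P(\Omega^c)\,\mathbb E\|\xi\|^2+2\operatorname{Var}\|\xi\|\le Cn/\Lambda^2+o(n),
$$

and the same bound holds for $b$. Define

$$
\beta=\mathbb E[\langle w,b\rangle\mathbf 1_\Omega],\qquad\gamma=\mathbb E[\langle w,\xi\rangle\mathbf 1_\Omega].
$$

By Cauchy–Schwarz, we can fix $\Lambda=\Lambda(P,c_0,\eta)$ so that, for large $n$,

$$
|\beta-\mathbb E\langle w,b\rangle|\le\theta n,\qquad|\gamma-\mathbb E\langle w,\xi\rangle|\le\theta n. \tag{13}
$$

Since $\mathcal D(w)=\mathbb E\langle w,b\rangle-\mathbb E\|Aw\|^2$, (11) and (13) imply

$$
\mathbb E\|Aw\|^2+3\theta n/\eta\ \le\ \beta\ \le\ Cn. \tag{14}
$$

Let $t=\theta\eta/(\Lambda L')^2\le1$. Partition $\Omega$ into nonempty measurable cells $\Omega_j$, on each of which $\Phi$, $\langle w,\xi\rangle$, $\|Aw\|^2$ and $N(w)$ vary by at most $t\theta n$. This can be done with a number of cells that is bounded independently of $n$.

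For $f,f'$ in the same cell and $s\in\{0,t\}$, inequality (12) gives

$$
\begin{aligned}
\langle w',b-s\xi\rangle&=\langle w',b\rangle-s\langle w',\xi'\rangle+s\langle w',\xi'-\xi\rangle\\
&\le\langle w,b-s\xi\rangle+2t\theta n+t\Lambda L'\sqrt n\,\|b-b'\|-\tfrac\eta4\|b-b'\|^2\\
&\le\langle w,b-s\xi\rangle+3t\theta n .
\end{aligned}
$$

So the support function $h_j$ of $w(\Omega_j)$ satisfies

$$
0\le h_j(b-s\xi)-\langle w,b-s\xi\rangle\le3t\theta n\qquad\text{on }\Omega_j. \tag{15}
$$

As a function of $b$, the quantity $h_j(b-s\xi)$ has Lipschitz constant at most $\Lambda(1+L')\sqrt n$. By Lemma 2 its standard deviation is $o(n)$. With $p_j=\mathbb P(\Omega_j)$, it follows that

$$
p_j\,\mathbb Eh_j(b-s\xi)=\mathbb E[h_j(b-s\xi)\mathbf 1_{\Omega_j}]+o(n). \tag{16}
$$

*Step 3: the convex body.* Define the Minkowski sums

$$
\mathcal C_0=\sum_jp_j\,\overline{\operatorname{conv}}\,w(\Omega_j),\qquad \mathcal C_1=\tfrac12(\mathcal C_0-\mathcal C_0)+\{y:\|y\|\le1\}.
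$$

By (15) and (16), the support function $h=\sum_jp_jh_j$ of $\mathcal C_0$ satisfies

$$
-o(n)\le\mathbb Eh(b-s\xi)-(\beta-s\gamma)\le3t\theta n+o(n),\qquad s\in\{0,t\}. \tag{17}
$$

The vector $b-s\xi$ has a symmetric law and expected norm $O(\sqrt n)$. Hence (17) also holds for the support function of $\mathcal C_1$.

Let $q$ be either of the positive semidefinite forms $N$ and $\|A\cdot\|^2$. Since $\sum_jp_j\le1$, convexity gives

$$
q(y)\le\sum_jp_j\sup_{\Omega_j}q(w)\le\mathbb Eq(w)+\theta n\qquad(y\in\mathcal C_0).
$$

Symmetrization preserves this bound, and adding the unit ball costs $O(\sqrt n)$. For large $n$, (14) therefore yields

$$
N(y)\le\mathbb EN(w)+2\theta n,\qquad\|Ay\|^2\le\beta\qquad(y\in\mathcal C_1). \tag{18}
$$

Choose a unit vector $e$ with $A^TAe=e$, and set

$$
\mathcal B=(\mathcal C_1+\mathbb Re)\cap\{v:\|Av\|^2\le\beta\}.
$$

By (18), $\mathcal C_1\subset\mathcal B\subset\mathcal C_1+[-2\sqrt\beta,2\sqrt\beta]\,e$. Thus $\mathcal B$ is a symmetric convex body, and

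$$
0\le h_{\mathcal B}(y)-h_{\mathcal C_1}(y)\le2\sqrt\beta\,|\langle e,y\rangle| .
$$

The variable $\langle e,b-s\xi\rangle$ has mean zero, so its $L^2$ norm is $o(\sqrt n)$ by Lemma 2. Hence (17) holds for $h=h_{\mathcal B}$.

Adding a multiple of $e$ does not change $N$, so (18) holds on $\mathcal B$. In particular $\|v\|^2\le Cn$ on $\mathcal B$.

*Step 4: the error of a linear maximizer.* Let $v=v(f)$ be any measurable maximizer of $\langle\cdot,b\rangle$ over $\mathcal B$. Almost surely $\langle e,b\rangle\ne0$. Then $\|Av\|^2=\beta$, since otherwise a small move along $\pm e$ would stay in $\mathcal B$ and increase the objective. So Lemma 1 applies almost surely, with $\rho^2=\beta$.

We have $h_{\mathcal B}(b-t\xi)\ge h_{\mathcal B}(b)-t\langle v,\xi\rangle$. Taking expectations and using both cases of (17),

$$
\mathbb E\langle v,\xi\rangle\ge\gamma-3\theta n-o(n).
$$

Combining this with (10), (11), (13) and (18) gives $\mathcal E(v)+\mathcal D(v)\le V+C\eta n$ for large $n$. Also $\mathcal D(v)=\mathbb Eh_{\mathcal B}(b)-\beta\ge-o(n)$. Therefore $\mathcal E(v)\le V+C\eta n$.

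By Lemma 2, (14) and (17), the $L^2$ norm of $h_{\mathcal B}(b)/\beta-1$ is at most $\eta+o(1)$. Since $\|v\|^2\le Cn$, we conclude that

$$
\mathcal E\big(\beta^{-1}h_{\mathcal B}(b)\,v\big)\le V+C\eta n. \tag{19}
$$

Finally, take $R=R_{\mathcal B}$ and let $\hat u$ be any measurable choice of minimizers of (1). On $\{\lambda\|f\|^2\le1\}$, Lemma 1(ii) shows that $\hat u$ agrees with an estimator of the form (19). By Lemma 1(i), the complement contributes at most

$$
\mathbb E\big[(C_{A,\mathcal B}\|f\|+\|x\|)^2\,\mathbf 1_{\{\lambda\|f\|^2>1\}}\big]
$$

to the MSE. This is at most $\eta n$ for small $\lambda$. The lower bound is Theorem 2. ∎

## 4 Case studies

### 4.1 Denoising

Let $A=I$, fix $\pi$ and $\sigma$, and write $g_*(Y)=\mathbb E[X\mid Y]$. Define

$$
\nu=\inf\big\{\mathbb E(g(Y)-X)^2:\ g\text{ odd and nondecreasing},\ \mathbb Eg(Y)^2=\mathbb E\,Yg(Y)<\infty\big\}. \tag{20}
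$$

Sorted $L_1$ norms are known to realize scalar denoisers asymptotically in the convex setting [14]. We use their dual norms as numerators.

**Theorem 4.** *The infimum (20) is attained, $V=n\nu$ for every $n$, and $Q/n\to\nu$.*

*Suppose a minimizer $g$ is nonzero. Let $\chi$ be the nonincreasing quantile function of $g(|Y|)$, and put $a_i=n\int_{(i-1)/n}^{i/n}\chi$. Take*

$$
R(u)=\frac{\|a\|}{\|u\|}\max_{1\le K\le n}\frac{\|u\|_{(K)}}{\|a\|_{(K)}},\qquad\lambda=n^{-2}.
$$

*Then every measurable choice of minimizers of (1) has $\mathcal E(\hat u)/n\to\nu$. For almost every $f$ with $\|f\|\le n$, the minimizer is $\langle v,f\rangle v/\|a\|^2$, where $v$ is $a$ rearranged to have the signs and the order of magnitudes of $f$.*

*Proof.* Let $w=\nabla\phi$ be feasible in (3). Since $\partial_i\phi$ is nondecreasing in $f_i$ and the entries of $f$ are independent, $g_i(y)=\mathbb E[w_i\mid f_i=y]$ is nondecreasing. Let $g$ be the odd part of $n^{-1}\sum_ig_i$. Here $N=0$, so (7), symmetry and Jensen's inequality give

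$$
\mathcal E(w)+\mathcal D(w)=n\big(P-\mathbb E[g(Y)(2g_*(Y)-Y)]\big),\qquad\mathbb Eg(Y)^2\le\mathbb E\,Yg(Y).
$$

Conversely, every odd nondecreasing $g\in L^2$ satisfying this inequality gives a feasible estimator when applied entrywise.

These functions form a closed bounded convex subset of $L^2$, so the linear functional $\mathbb E[g(Y)(2g_*(Y)-Y)]$ attains its maximum there. If the maximum is positive, the constraint is tight, since otherwise $g$ could be scaled up. If it is zero, then $g=0$ is a maximizer and the constraint is again tight. With a tight constraint, the objective is the MSE. Hence (20) is attained and $V=n\nu$.

The function $g_*$ is an $L^2$ limit of Lipschitz functions. So (9) holds, and $Q/n\to\nu$.

Now let $\mathcal B$ be the convex hull of the signed permutations of $a$. Its support function is the sorted $L_1$ norm with weights $a$. Its gauge is therefore the dual norm $\max_K\|u\|_{(K)}/\|a\|_{(K)}$ [15], and $R=R_{\mathcal B}$. By the rearrangement inequality, $v$ is almost surely the unique maximizer of $\langle\cdot,f\rangle$ over $\mathcal B$. Lemma 1 gives the stated formula.

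The quantity $\|v-g(f)\|^2/n$ is the squared $L^2(0,1)$ distance between the step function with values $a_i$ and the empirical quantile function of the $g(|f_i|)$. Both converge to $\chi$ in $L^2(0,1)$, the latter almost surely. It follows that

$$
\langle v,f\rangle/\|a\|^2\to\mathbb E\,Yg(Y)/\mathbb Eg(Y)^2=1
$$

and $\|\hat u-x\|^2/n\to\nu$ almost surely. The bound $\|\hat u\|\le\|f\|$ gives uniform integrability. ∎

**Remark.** The bound $M_+$ of Theorem 1 is exact for a standard sparse model at low noise. Let $\pi=(1-\varepsilon)\delta_0+\varepsilon N(0,1)$ be the Bernoulli–Gaussian law, with $\sigma\le\varepsilon^2/3$. Then $g_*(y)=y\,\mathbb P(X\ne0\mid Y=y)/(1+\sigma^2)$. The probability is nondecreasing in $|y|$ and is at least $\varepsilon\sigma/\sqrt{1+\sigma^2}$. Since $d\le n\sigma^2$ and $F\ge n\varepsilon>4d$,

$$
g_*'\ge\frac{\varepsilon\sigma}{(1+\sigma^2)^{3/2}}\ge\frac{2\sigma^2}{\varepsilon}\ge\frac{2d}F\ge\frac{\kappa-1}{2\kappa}.
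$$

Proposition 1 and Theorem 4 give $Q=M_++o(n)$.

### 4.2 Gaussian signals

**Corollary 1.** *Let $\pi=N(0,P)$. Let $s_i$ be the nonzero singular values of $A$, and put $F_i=Ps_i^2+\sigma^2$. Then*

$$
V=nP-\inf_{0\le\mu<1}\sum_i\frac{s_i^2\,(P-\mu F_i/2)_+^2}{F_i\,(1-\mu s_i^2)} .
$$

*If the first two conditions of (9) hold with a fixed $c_0$, then $Q=V+o(n)$.*

*Proof.* The posterior mean $\bar u=(A^TA+\sigma^2I/P)^{-1}b$ has Lipschitz constant at most $P/\sigma^2\le Pc_0$. Theorem 3 gives the last claim.

For the formula, work in singular bases, where the entries of $f$ are independent. If $w\in\mathcal K$, then $c_i=\mathbb E[w_if_i]/F_i\ge0$, because $s_iw_i=\partial_i\phi$ is nondecreasing in $f_i$. Replace $w_i$ by $c_if_i$, and set the coordinates in $\ker A$ to zero. This preserves $\mathbb E\langle w,b\rangle$ and $\mathbb E\langle w,\bar u\rangle$, and increases no $\mathbb Ew_i^2$. By (7), problem (3) thus reduces to a convex program in $c\ge0$, in which $b/2$ is strictly feasible.

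Lagrange duality gives $V=\sup_{\mu\le1}\inf_{c\ge0}(\mathcal E+\mu\mathcal D)$, where

$$
\mathcal E+\mu\mathcal D=nP+\sum_i\big[c_i^2F_i(1-\mu s_i^2)-2c_is_i(P-\mu F_i/2)\big].
$$

For $\mu<0$ the inner value is at most $M+\mu d$, which is below its value $M$ at $\mu=0$. The endpoint $\mu=1$ can be omitted by concavity. Minimizing over each $c_i\ge0$ gives the formula. ∎

For $A=I$ we obtain $V=n\min\{P,\sigma^2\}$. Thus, for white Gaussian signals, no QRM minimizer improves on the better of the two trivial estimates $0$ and $f$. At $P=\sigma^2$ we have $V=2M$, so the last bound in Theorem 2 is sharp.

### 4.3 Sparse signal recovery

Let $A$ have i.i.d. $N(0,1/m)$ entries, with $m/n\to\delta\in(0,\infty)$ and $\sigma$ fixed. Risks are conditional on $A$, and $V$ is computed after dividing $(A,f,\sigma)$ by $\|A\|$. Write $\operatorname{mmse}(\tau)$ for the Bayes risk of estimating $X$ from $X+\tau Z$.

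**Corollary 2.** *Let $\pi$ be Bernoulli–Gaussian or compactly supported. Suppose that $\delta(\tau^2-\sigma^2)=\operatorname{mmse}(\tau)$ has a unique solution $\tau>0$. Put $M_*=\operatorname{mmse}(\tau)$ and $d_*=\sigma^2M_*/\tau^2$. Then $(Q-V)/n\to0$ in probability, and*

$$
\frac{d_*^2}{(1+\delta^{-1/2})^2(P+\delta\sigma^2)}-o_{\mathbb P}(1)\ \le\ \frac Qn-M_*\ \le\ \frac{d_*^2}{P-d_*}+o_{\mathbb P}(1).
$$

*Proof.* Set $\tau_0^2=\sigma^2+P/\delta$ and $\tau_{k+1}^2=\sigma^2+\operatorname{mmse}(\tau_k)/\delta$, so that $\tau_k\downarrow\tau$. The functions $g_k(y)=\mathbb E[X\mid X+\tau_kZ=y]$ have bounded continuous derivatives. Consider approximate message passing,

$$
r^k=f-Au^k+\omega_kr^{k-1},\qquad u^{k+1}=g_k(u^k+A^Tr^k),\qquad\omega_{k+1}=\frac{\operatorname{mmse}(\tau_k)}{\delta\tau_k^2},
$$

started from $u^0=0$ and $r^0=f$. We use two published results.

- By [16, Theorems 1 and 2], almost surely $\|u^{k+1}-x\|^2/n\to\operatorname{mmse}(\tau_k)$ and $\langle r^k,\sigma z\rangle/m\to\sigma^2$. That paper uses empirical coefficients which converge to $\omega_k$. By induction, replacing them with their limits changes each iterate by $o(\sqrt n)$.
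- By [17, Theorem 2 and Eq. (8)], uniqueness of the fixed point implies $\mathbb E_AM/n\to M_*$.

Multiplying the recursion for $r^k$ by $A^T$ shows that $u^k$ is a function of $A^Tf$. Its Lipschitz constant is bounded independently of $n$ when $\|A\|$ is bounded, and $\|A\|\to1+\delta^{-1/2}$ in probability.

Let $\ell_k$ be the projection of $u^k$ onto the ball of radius $3\sqrt{Pn}$. With probability tending to one, $\ell_k=u^k$. By uniform integrability, $\mathcal E(\ell_k)/n\to\operatorname{mmse}(\tau_{k-1})$ in $L^1$ over $A$. Hence (4) gives

$$
\lim_{k\to\infty}\limsup_{n\to\infty}\ n^{-1}\,\mathbb E_A\mathbb E\|\ell_k-\bar u\|^2=0 .
$$

In particular $M/n\to M_*$ in probability. Since $\|A\|_F^2/n\to1$, Markov's inequality shows that the rescaled problem satisfies (9) with probability arbitrarily close to one. Theorem 3 gives $(Q-V)/n\to0$.

Before rescaling, $d=\mathbb E\langle A\bar u,\sigma z\rangle$, and the recursion gives $\langle Au^k,\sigma z\rangle/m\to\omega_k\sigma^2$. Approximating $\bar u$ by $\ell_k$ and letting $k\to\infty$, we get $d/n\to d_*$ in probability. Likewise

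$$
F/n\to P+\delta\sigma^2,\qquad\Gamma/n\to P-d_*,\qquad\mathbb E\|\bar u\|^2/n\to P-M_*\le P-d_* .
$$

In these units, Theorem 2 gives $d^2/(\|A\|^2F)\le V-M\le d^2\,\mathbb E\|\bar u\|^2/\Gamma^2$. The result follows. ∎

### 4.4 Comparison with existing models

**Corollary 3.** *Let $A=I$ and let $\pi$ be non-Gaussian. There is $c=c(\pi,\sigma)>0$ such that, for large $n$, every estimator that is almost surely stationary for an FP model (2) has MSE at least $Q+cn$.*

*Proof.* Equality in the second inequality of (8) would make $g_*$ linear. By Tweedie's formula $g_*(y)=y+\sigma^2(\log p_Y)'(y)$, where $p_Y$ is the density of $Y$, the variable $Y$ and hence $X$ would then be Gaussian. So the inequality is strict, and both of its sides are proportional to $n$. Apply Theorems 1(ii) and 4. ∎

The last result shows that the distance from the existing models to the optimum can be large.

**Proposition 2.** *Let $A=I$ and $\pi=(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_1+\delta_{-1})$, with $0<\varepsilon<1$.*

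*(i) The best QRM satisfies $\lim_nQ/n\le8\exp(-1/(8\sigma^2))$.*

*(ii) Stationary points of any FP model have MSE at least $n(\sqrt{\varepsilon+\sigma^2}-\sqrt\varepsilon)^2$.*

*(iii) Let $J=\|\cdot\|_1$ and let $H$ be any permutation-invariant norm. For every $\lambda$, global minimizers of (1) have MSE at least $\frac12(\varepsilon n-2)\,\mathbb E\min\{1,\sigma^2Z^2\}$.*

Part (iii) covers $L_1/L_2$ and $L_1/S_K$ for every $K$. Let $n\to\infty$ and then $\sigma\to0$. The lower bounds per entry in (ii) and (iii) have orders $\sigma^4$ and $\sigma^2$, while the error of the best QRM is exponentially small.

*Proof.* Rounding $Y$ to $\{-1,0,1\}$ fails only when $|\sigma Z|\ge1/2$, and then costs at most $4$. So $M\le4n\exp(-1/(8\sigma^2))$, and (i) follows from Theorems 2 and 4. Part (ii) is Theorem 1(ii) with $F=n(\varepsilon+\sigma^2)$ and $\Gamma\le n\varepsilon$.

For (iii), let $u$ be a minimizer with $u_i,u_j>0$ and $f_i>f_j$. Exchanging the two entries shows that $u_i\ge u_j$. For small $t>0$, form $u'$ by adding $t$ to $u_i$ and subtracting $t$ from $u_j$. Then $\|u'\|_1=\|u\|_1$. Also $H(u')\ge H(u)$, because $u$ is a convex combination of $u'$ and its image under the exchange. So the data term cannot decrease, and letting $t\to0$ gives $u_i-u_j\ge f_i-f_j$.

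If $x_i=x_j=1$, then either this inequality applies or one of $u_i,u_j$ is nonpositive. In both cases,

$$
(u_i-x_i)^2+(u_j-x_j)^2\ge\min\{1,(f_i-f_j)^2/2\}.
$$

The same holds when $x_i=x_j=-1$. Given $x$, we can form at least $(\|x\|_0-2)/2$ disjoint pairs of equal nonzero entries. For each pair, $(f_i-f_j)^2/2$ has the law of $\sigma^2Z^2$. Taking expectations proves (iii). ∎

## 5 Conclusions

Scale invariance forces the fit of a QRM to be orthogonal to its residual, and this keeps every QRM away from the Bayes risk. Under (9), the best achievable MSE is the value of the convex program (3) up to $o(n)$, and a norm divided by $\|Au\|$ attains it. In sparse denoising, this optimum can be better than the models tested in [1] by an unbounded factor.

Outside denoising, our numerator depends on $A$, and we give no efficient way to evaluate it or to solve (1). We also do not claim that the flow of [1] reaches its global minimizers. It remains open whether the Lipschitz condition in (9) can be removed, and what the optimum is for a random matrix when the regularizer must be chosen independently of it.
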